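# The Value of Observing the Phase in Service Rate Control with Convex Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller sets the service rate of a single server queue with exponential service requirements and Markov-modulated Poisson arrivals. It pays a convex service cost $c$ and a convex holding cost $h$ of polynomial growth. We study the largest factor by which hiding the phase can increase the optimal average cost, over all modulating processes, rate limits and units of queue length.

For $c(\mu)=\mu^\alpha$ with $\alpha>1$, and also for the worst convex $c$, this factor is finite if and only if $h(2x)/h(x)$ is bounded. We give explicit upper and lower bounds for every such $h$. For $h(n)=n^p$ and fixed $\alpha$, the factor is $r^p$ up to a polynomial in $p$, where $r^{-1}+r^{-\alpha/(\alpha-1)}=1$. For the worst convex $c$ it lies between $2^p/(72p)$ and $2^p$. The upper bounds come from explicit policies that use only the queue length, and they hold even against a controller that knows all arrival times in advance.

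## 1 Introduction

We consider a server whose speed can be adjusted and whose jobs arrive according to a Markov-modulated Poisson process (MMPP). Speed and congestion both have convex costs. Kumar, Lewis and Topaloglu [7] formulated this problem with power aware transmission in mind. They showed that the optimal rate increases with the queue length, and that it increases with the phase when the phase process is stochastically monotone.

Their controller observes the phase and knows its generator. A real device may have neither piece of information, so it matters how much this information is worth. The numerical study in [7] compares three simpler heuristics with the optimum and finds none of them reliable across all of its test cases. The case of an unobserved phase is left for future work. Two questions remain. Is there a simple policy that is close to optimal for every MMPP? If there is not, can a controller that estimates the phase from the arrival history do substantially better?

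The answers depend on the shape of the holding cost. Let $D$ be the supremum of $h(2x)/h(x)$. We show that the policy that spends on service at the rate $h(n)$ is within a factor $D$ of optimal, for every convex service cost and every arrival process. If $D=\infty$, no bounded guarantee is possible, even for a quadratic service cost and a controller that knows the generator and uses its entire history. Here the worst case is taken over the MMPP, the rate limit and the unit of queue length.

Our main result, Theorem 4.3, is a quantitative form of this dichotomy. It bounds the worst-case value of the phase on both sides by two versions of one explicit functional of $h$. When $h(n)=n^p$ and $c(\mu)=\mu^\alpha$, the bounds give the exact exponential growth rate in $p$. For a quadratic service cost, the base is the golden ratio. A policy based on the queue length alone achieves this rate, so filtering the phase can improve the worst case by at most a polynomial in $p$. The lower bounds are informative for steep holding costs. They do not identify the best constants for small $p$.

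The lower bounds come from anticipation. A burst escalates through increasing arrival rates and usually stops early. A controller that knows the burst will continue clears its backlog in advance. One that does not know must either pay for speed that is seldom needed or carry its backlog into the next step. The bounds remain valid if the controller is told the current arrival rate.

For Poisson arrivals, the structure of optimal rates is well understood; see Stidham and Weber [9] and George and Harrison [5]. Wierman, Andrew and Tang [11] study the robustness of such policies to bursty traffic. Spencer, Sudan and Xu [8] show that future information can be very valuable in admission control.

The closest work concerns online speed scaling for flow time plus energy, an objective introduced by Albers and Fujiwara [1]. Bansal, Chan and Pruhs [3] obtained constant competitive ratios for arbitrary power functions. Andrew, Lin and Wierman [2] showed that setting power equal to the number of jobs, with shortest-remaining-time scheduling, is 2-competitive. Tandem systems and networks are treated in [10] and [6]. These results concern linear holding costs. Our Proposition 3.1 adapts the potential function of [3] and [2], and the linear case of Theorem 3.2 is the counterpart of the bound in [2] for exponential jobs. Geometric escalation with an unknown stopping point is a familiar device in online algorithms [4]. We are not aware of an earlier characterization for convex holding costs.

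Section 2 defines the model and the functional that appears in our bounds. Section 3 proves the upper bounds. Section 4 proves the lower bounds and the main theorem, and Section 5 concludes. A limit argument is deferred to the Appendix.

## 2 Model Formulation

Jobs require independent exponential amounts of work with mean 1. The phase is an irreducible finite-state Markov chain with generator $Q$. In phase $s$, jobs arrive at rate $\lambda_s\ge0$, and not all of these rates are zero. The service rate lies in $[0,\bar u]$, where $\bar u$ exceeds the long-run arrival rate. It is zero when the queue is empty. The system starts empty, with a stationary phase.

With $n$ jobs present and service rate $\mu$, cost accrues at rate
$$h(n/\kappa)+c(\mu).$$
The constant $\kappa>0$ is the number of jobs in one unit of queue length. Both cost functions are defined on $[0,\infty)$ and vanish at zero. We assume throughout that:

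- $c$ is strictly convex, strictly increasing and continuously differentiable;
- $h$ is convex, non-decreasing, unbounded and of polynomial growth.

For each $\kappa$ this is the average cost model of [7].

### 2.1 The Value of the Phase

Policies may be randomized and may change the rate at any time. They know the model parameters but do not see remaining service requirements.

- A **phase-blind** policy sees past arrivals and departures.
- A **phase-aware** policy also sees the phase up to the present.
- An **informed** policy also knows all future phases and arrival times.

Let $v_T^\pi$ be the expected cost of policy $\pi$ on $[0,T]$, and let $g^\pi=\limsup_{T\to\infty}v^\pi_T/T$. Write $g^\circ$ and $g^*$ for the infima of $g^\pi$ over phase-blind and phase-aware policies, respectively. Both are finite, because serving at rate $\bar u$ has finite average cost [7, Proposition 2.1 and its proof]. Define
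$$\mathcal V(h,c)=\sup_{Q,\lambda,\bar u,\kappa}\frac{g^\circ}{g^*}.$$
For $1<\alpha<\infty$, let $\mathcal V_\alpha(h)$ be this quantity for $c(\mu)=\mu^\alpha$. Let $\mathcal V_\infty(h)=\sup_c\mathcal V(h,c)$.

### 2.2 Two Measures of Growth

The **doubling constant** of $h$ is
$$D=\sup_{x>0}\frac{h(2x)}{h(x)},$$
with $D=\infty$ if $h$ vanishes at a positive point. A function $f$ has **order at most** $p$ if $f(tx)\le t^pf(x)$ for all $t\ge1$ and $x\ge0$. By convention, every function has order at most $\infty$.

Let $\ell(b)=\max\{x:h(x)\le b\}$. This function is continuous and strictly increasing, and $h(\ell(b))=b$. Put $\gamma=\alpha/(\alpha-1)$, with $\gamma=1$ when $\alpha=\infty$.

**Definition 2.1.** For $0\le\delta<1$, let $\Lambda_\delta=\Lambda_\delta(h,\alpha)$ be the infimum of all $R>1$ such that
$$(1-\delta)\sum_{j=0}^\infty \ell\big(bR^{-j\gamma}\big)\le \ell(Rb)\qquad\text{for all } b>0. \tag{2.1}$$
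If there is no such $R$, set $\Lambda_\delta=\infty$.

The sum represents the backlog left by an escalating burst. Condition (2.1) becomes easier to satisfy as $R$ increases. By monotone convergence, a finite $\Lambda_\delta$ exceeds 1 and itself satisfies (2.1).

**Proposition 2.2.** *For $1<\alpha\le\infty$:*

1. *$\Lambda_0\le D\le\Lambda_{1/4}^{\,2+2\gamma}$.*
2. *If $h$ has order at most $p<\infty$, then $\Lambda_\delta\ge(1-\delta)^p\Lambda_0$.*
3. *If $h(x)=x^p$, then $\Lambda_0=r^p$, where $r>1$ solves $r^{-1}+r^{-\gamma}=1$.*

**Proof.** If $D<\infty$, then $\ell(Db)\ge2\ell(b)$. With $R=D$, the sum in (2.1) is therefore at most $2\ell(b)\le\ell(Db)$.

Conversely, suppose (2.1) holds with $\delta=1/4$. The sum is finite, so $\ell(0)=0$ and $h$ is positive on $(0,\infty)$. Take $b=R^\gamma h(x)$ and keep the first two terms, each of which is at least $x$. This gives $h(3x/2)\le R^{1+\gamma}h(x)$. Applying it twice complet	es part 1.

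Under the hypothesis of part 2, $\ell((1-\delta)^{-p}Rb)\ge\ell(Rb)/(1-\delta)$. Thus (2.1) for $(\delta,R)$ implies (2.1) for $(0,(1-\delta)^{-p}R)$.

For part 3, write $R=r^p$. Condition (2.1) with $\delta=0$ becomes $(1-r^{-\gamma})^{-1}\le r$. ∎

## 3 Policies Based on the Queue Length

In this section the arrivals may form any locally finite point process that is independent of the service requirements. This includes non-homogeneous Poisson arrivals. We take $\kappa=1$, since rescaling the argument of $h$ changes neither $D$ nor $\Lambda_0$.

Let $\sigma(b)=\min\{\bar u,c^{-1}(b)\}$ be the fastest rate available for a budget $b$. Given a non-decreasing function $\beta$ with $\beta(0)=0$, the **budget policy** serves at rate
$$\mu_n=\sigma(\beta(n)).$$

We compare this policy with an arbitrary informed policy $\pi$. Let $N(t)$ and $M(t)$ be their respective queue lengths, and let $\nu(t)$ be the rate used by $\pi$. Both systems receive the same arrivals. Departures are generated by one independent unit-rate Poisson process on $(0,\infty)\times(0,\bar u]$. A point $(t,z)$ causes a departure from each system whose rate just before $t$ is at least $z$.

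Define the **lag** $L=(N-M)^+$, and write
$$H_T=\mathbb E\int_0^Th(M)\,dt,\qquad C_T=\mathbb E\int_0^Tc(\nu)\,dt,$$
so that $v_T^\pi=H_T+C_T$.

### 3.1 A Bound for Every Service Cost

**Proposition 3.1.** *For every budget policy and every $T$,*
$$\mathbb E\int_0^T\beta(L)\,dt\le C_T .$$

**Proof.** Arrivals do not change $\Delta=N-M$. This difference rises by one at rate $(\nu-\mu_N)^+$ and falls by one at rate $(\mu_N-\nu)^+$.

Suppose $\Delta\ge0$ and $\nu>\mu_N$. Then $M\ge1$, so $N\ge\Delta+1$ and
$$\mu_{\Delta+1}\le\mu_N<\bar u.$$
Hence $c(\mu_j)=\beta(j)$ for every positive value $j$ to which $\Delta$ can jump.

Let $F(k)=\sum_{j=1}^kc'(\mu_j)$ for $k\ge1$, and let $F(k)=0$ otherwise. If $\Delta\ge0$ and $\nu>\mu_N$, convexity bounds the drift of $F(\Delta)$ as follows:
$$c'(\mu_{\Delta+1})(\nu-\mu_N)\le c'(\mu_{\Delta+1})(\nu-\mu_{\Delta+1})\le c(\nu)-\beta(\Delta+1).$$
If $\Delta\ge1$ and $\nu\le\mu_N$, the drift is
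$$c'(\mu_\Delta)(\nu-\mu_N)\le c'(\mu_\Delta)(\nu-\mu_\Delta)\le c(\nu)-\beta(\Delta).$$
In all other cases the drift and $L$ are both zero. The drift is thus always at most $c(\nu)-\beta(L)$.

The jumps and jump rates of $F(\Delta)$ are bounded, $F\ge0$, and $F(\Delta(0))=0$. Taking expectations proves the result. ∎

**Theorem 3.2.** *If $D<\infty$, the budget policy with $\beta=h$ has cost $v_T\le Dv_T^\pi$ for every $T$ and every informed policy $\pi$.*

**Proof.** Its cost rate is at most
$$2h(N)\le2h(M+L)\le h(2M)+h(2L)\le D\big(h(M)+h(L)\big).$$
Integrate and apply Proposition 3.1. ∎

The bound passes to average costs. It also passes to discounted costs, which are mixtures of finite horizon costs.

### 3.2 A Budget Adapted to Both Costs

The budget $\beta=h$ ignores how cheap additional speed may be. Definition 2.1 suggests a different choice. Suppose $R=\Lambda_0(h,\alpha)<\infty$, and let
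$$d(b)=\sum_{j=1}^\infty\ell\big(bR^{-j\gamma}\big).$$
This function is continuous, strictly increasing and unbounded, with $d(0)=0$. It satisfies
$$\ell(b)+d(b)=d(R^\gamma b)\le\ell(Rb). \tag{3.1}$$

**Theorem 3.3.** *Let $1<\alpha\le\infty$. Suppose that $c$ has order at most $\alpha$ and that $R=\Lambda_0(h,\alpha)<\infty$. Then the budget policy with $\beta=d^{-1}$ has average cost at most $4Rg^\pi$ for every informed policy $\pi$.*

**Proof.** We may assume $g^\pi<\infty$.

*Holding cost.* Put $b=\max\{h(M),\beta(L)\}$. By (3.1),
$$N\le M+L\le\ell(b)+d(b)\le\ell(Rb).$$
Hence $h(N)\le R(h(M)+\beta(L))$, and Proposition 3.1 gives
$$\mathbb E\int_0^Th(N)\,dt\le R(H_T+C_T). \tag{3.2}$$

*Service cost per job.* Let $a(b)=c(\sigma(b))/\sigma(b)$ for $b>0$, and let $a(0)=0$. This function is non-decreasing, continuous on $(0,\infty)$, and bounded by $\bar a=c(\bar u)/\bar u$.

We have $a(b)=\min\{\bar a,\,b/c^{-1}(b)\}$, and $c^{-1}(tb)\ge t^{1/\alpha}c^{-1}(b)$ for $t\ge1$. Therefore
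$$a(R^\gamma b)\le Ra(b). \tag{3.3}$$
Since $c(\mu)/\mu$ is increasing, we also have
$$\nu a(b)\le c(\nu)\ \text{ if }\nu\ge\sigma(b),\qquad \nu a(b)\le b\ \text{ otherwise.} \tag{3.4}$$

Below, sums run over events in $[0,T]$. Unless stated otherwise, states are evaluated just before a departure and just after an arrival. Because $c(\mu_N)=\mu_Na(\beta(N))$, the expected service cost of the budget policy equals
$$\mathbb E\sum_{\text{departures from }N}a(\beta(N)).$$

*A counting inequality.* Fix $b\ge0$. Let $m=\lfloor\ell(b)\rfloor$ and $k=\lfloor d(b)\rfloor$, and consider
$$X=\min\{(N-m-k)^+,\ (M-m)^+\}.$$
This process starts at zero. It increases only at arrivals with $h(M)>b$, and then by at most one.

Consider a departure from $N$ with $\beta(N)>R^\gamma b$ and $\beta(L)\le b$. By (3.1), $N>m+k$. Also $N-M\le k$. Thus $X=N-m-k\ge1$, and the departure lowers $X$. Since $X\ge0$,
$$\begin{aligned}
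\#\{\text{departures from }N:\beta(N)>R^\gamma b\}
\le{}&\#\{\text{departures from }N:\beta(L)>b\}\\
&+\#\{\text{arrivals}:h(M)>b\}.
\end{aligned}$$
Integrate over $b$ against the measure that gives mass $a(x)$ to $[0,x)$. Using (3.3), we obtain
$$\sum_{\text{departures from }N}a(\beta(N))\le R(S_1+S_2), \tag{3.5}$$
where
$$S_1=\sum_{\text{departures from }N}a(\beta(L)),\qquad S_2=\sum_{\text{arrivals}}a(h(M)).$$

*The first sum.* Each departure from $N$ alone at lag $j\ge1$ can be matched with a distinct earlier departure from $M$ alone that raised the lag to $j$. A joint departure leaves the lag unchanged. So $S_1$ is at most the sum of $a(\beta(L'))$ over departures from $M$, where $L'$ is the lag just after the departure.

When $\nu>\mu_N$, we use $L'\le N$. By (3.4), the new sum then accrues at expected rate at most $c(\nu)$. When $\nu\le\mu_N$, every departure from $M$ is joint, and the expected rate is $\nu a(\beta(L))\le c(\nu)+\beta(L)$. Proposition 3.1 now gives $\mathbb ES_1\le2C_T$.

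*The second sum.* Match each arrival that raises $M$ to level $j$ with the next departure from that level. Exactly $M(T)$ arrivals remain unmatched. By (3.4),
$$\mathbb ES_2\le\mathbb E\int_0^T\nu\,a(h(M))\,dt+\bar a\,\mathbb EM(T)\le C_T+H_T+\bar a\,\mathbb EM(T).$$

Combining these estimates with (3.2) and (3.5) yields
$$v_T\le4R\,v_T^\pi+R\bar a\,\mathbb EM(T).$$
It remains to bound $m_T=\mathbb EM(T)$. We have $h(n)\ge h(1)n$ with $h(1)>0$, and $\mathbb EM(T+t)\ge m_T-\bar ut$. Hence
$$v_{2T}^\pi\ge\tfrac12h(1)\,m_T\min\{T,m_T/\bar u\}.$$
Since $v^\pi_{2T}=O(T)$, it follows that $m_T=O(\sqrt T)$. Divide by $T$ and let $T\to\infty$. ∎

## 4 When the Phase Is Valuable

### 4.1 Fluid Bursts

A **fluid burst** has consecutive steps $i=1,\dots,I$, with lengths $t_i>0$ and input rates $\lambda_i>0$. Input stops after a random step $J$, where $\mathbb P(J=I)>0$. For $t$ in step $i$, write $\lambda(t)=\lambda_i$ and $q(t)=\mathbb P(J\ge i)$.

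A controller that does not know $J$ follows a single rate function $\nu(t)\in[0,\bar u]$ for as long as the burst lasts. Accordingly, define
$$B=\inf_{\nu}\int q(t)\big[h(x_\nu(t)^+)+c(\nu(t))\big]dt,\qquad x_\nu(t)=\int_0^t(\lambda(z)-\nu(z))\,dz.$$
The first integral runs over all $I$ steps.

A **plan** may depend on $J$. Given $J=j$, it uses a constant rate $\nu_{ij}\le\min\{\lambda_i,\bar u\}$ in each step $i\le j$. It then uses a constant rate $\nu_j\in(0,\bar u]$ until the backlog is gone. Its fluid cost is the time integral of $h(\text{backlog})+c(\text{rate})$.

**Proposition 4.1.** *If some plan has expected fluid cost $A>0$, then $\mathcal V(h,c)\ge B/A$. This remains true if phase-blind policies may also observe the current arrival rate.*

**Proof.** See the Appendix.

### 4.2 Lower Bounds

**Proposition 4.2.** *For $0<\delta<1$ and $1<\alpha<\infty$,*
$$\mathcal V_\alpha(h)\ge\frac{\delta^\alpha}{7}\Lambda_\delta(h,\alpha),\qquad \mathcal V_\infty(h)\ge\frac{\delta}{18}\Lambda_\delta(h,\infty).$$

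**Proof.** In either case, fix $1<R<\Lambda_\delta$. Then (2.1) fails for some $b>0$, and it already fails for a partial sum with $K\ge2$ terms. For $1\le i\le K$, put
$$b_i=bR^{(i-K)\gamma},\qquad y_i=\ell(b_i),\qquad Y=y_1+\dots+y_K.$$
Thus $h(y_i)=b_i$ and
$$h((1-\delta)Y)\ge Rb. \tag{4.1}$$

Let $w_i=c^{-1}(b_i)$ and $\bar u=w_K$. The burst has $K+1$ steps, whose lengths are chosen below.

- Step $i<K$ has input rate $w_{i+1}$ and length $t_i$.
- Step $K$ has input rate $\bar u+y_K/\tau$ and length $\tau$.
- Step $K+1$ has input rate $\bar u$ and length $\tau$.

We take $\mathbb P(J\ge i)=R^{1-i}$ for $i\le K$. Step $K$ is always followed by step $K+1$.

The plan is as follows. With $j=\min\{J,K\}$, it serves at rate $w_{i+1}$ in each step $i<j$, and at rate $w_j$ from step $j$ onward. It has no backlog before step $j$. For the lengths chosen below, its backlog never exceeds $y_j$. Its cost rate from step $j$ onward is therefore at most $2b_j$.

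*Power service costs.* Let $c(\mu)=\mu^\alpha$, $t_i=y_i/w_{i+1}$ and $\tau=Y/\bar u$. The cost per unit of work at rate $w_i$ is
$$a_i=b_i/w_i=w_i^{\alpha-1}=a_1R^{i-1}.$$

Under the plan, a step $i<K$ that is followed by another step costs $y_ia_{i+1}$. This happens with probability $R^{-i}$, so these steps contribute at most $a_1Y$ in total.

If $J=j<K$, the plan then works for a time $y_j/w_j$, at cost at most $2y_ja_j$. If $J=K+1$, it works for a time $2\tau+y_K/\bar u$, at cost at most $(4Y+2y_K)a_K$. These events have probabilities at most $R^{1-j}$ and $R^{1-K}$. Hence $A\le7a_1Y$.

Now take any rate function $\nu$. For $i<K$, let $u_i$ be its integral over step $i$, and let $U=\sum_{i<K}u_i$. By two applications of Jensen's inequality, its expected service cost is at least
$$\sum_{i<K}R^{1-i}t_i\Big(\frac{u_i}{t_i}\Big)^\alpha
=Ra_1\sum_{i<K}y_i\Big(\frac{u_i}{y_i}\Big)^\alpha
\ge Ra_1Y\Big(\frac UY\Big)^\alpha .$$
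If $U\ge\delta Y$, this is at least $\delta^\alpha Ra_1Y$.

Otherwise, $x_\nu\ge Y-U\ge(1-\delta)Y$ throughout step $K+1$, because $\nu\le\bar u$. By (4.1), the expected holding cost is then at least $R^{1-K}\tau Rb=Ra_1Y$. Therefore $B/A\ge\delta^\alpha R/7$.

*General service costs.* Here $\gamma=1$. Since $\mathcal V_\infty\ge1$, we may assume $R\ge2$. Let $c$ interpolate linearly between $(0,0)$ and the points $(i,b_i)$, and extend it linearly beyond $K$. It is convex because $R\ge2$, and $w_i=i$. Take $t_i=y_i$ and $\tau=Y$.

As before, the steps $i<K$ that are followed by another step contribute at most $b_1Y$ to the plan's expected cost. If $J=j<K$, the remaining working time is $y_j+y_j/j\le2y_j$. If $J=K+1$, it is $2Y+y_K/K$. Hence $A\le9b_1Y$.

For an arbitrary $\nu$, now let $u_i$ be the integral of $(\nu-i)^+$ over step $i<K$, and again put $U=\sum_{i<K}u_i$. Convexity gives
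$$c(\nu)\ge(b_{i+1}-b_i)(\nu-i)^+\ge\tfrac12Rb_i(\nu-i)^+.$$
The expected service cost is thus at least $Rb_1U/2$. If $U<\delta Y$, then $x_\nu\ge(1-\delta)Y$ in step $K+1$, and the expected holding cost is at least $Rb_1Y$. Therefore $B/A\ge\delta R/18$.

To meet the assumptions of Section 2, replace $c$ by
$$c_\varepsilon(\mu)=\varepsilon\mu^2+\frac1\varepsilon\int_1^{1+\varepsilon}c(z\mu)\,dz,$$
keeping the same burst and plan. This function is strictly convex, strictly increasing and continuously differentiable. It dominates $c$ and converges to $c$ uniformly on $[0,\bar u]$ as $\varepsilon\downarrow0$. So $B$ does not decrease, and $A$ converges.

In both cases, apply Proposition 4.1 and let $R\uparrow\Lambda_\delta$. ∎

### 4.3 The Main Result

**Theorem 4.3.** *Let $h$ be convex, non-decreasing, unbounded and of polynomial growth, with $h(0)=0$. Let $1<\alpha<\infty$.*

1. *For every $0<\delta<1$,*
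$$\frac{\delta^\alpha}{7}\Lambda_\delta(h,\alpha)\le\mathcal V_\alpha(h)\le\min\{D,\,4\Lambda_0(h,\alpha)\},$$
$$\frac{\delta}{18}\Lambda_\delta(h,\infty)\le\mathcal V_\infty(h)\le\min\{D,\,4\Lambda_0(h,\infty)\}.$$
2. *Each of $\mathcal V_\alpha(h)$ and $\mathcal V_\infty(h)$ is finite if and only if $D<\infty$.*
3. *If $h$ has order at most $p<\infty$, then*
$$\mathcal V_\alpha(h)\ge\frac{\Lambda_0(h,\alpha)}{14(2p)^\alpha},\qquad \mathcal V_\infty(h)\ge\frac{\Lambda_0(h,\infty)}{72p}.$$

**Proof.** Budget policies are phase-blind, and phase-aware policies are special cases of informed policies. Part 1 therefore follows from Theorems 3.2 and 3.3 and Proposition 4.2. For part 2, take $\delta=1/4$ and use Proposition 2.2(1). For part 3, take $\delta=1/(2p)$. Convexity forces $p\ge1$, so $(1-\delta)^p\ge1/2$, and Proposition 2.2(2) applies. ∎

**Example 4.1 (Power holding costs).** For $h(x)=x^p$ with $p\ge1$,
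$$\frac{r^p}{14(2p)^\alpha}\le\mathcal V_\alpha(h)\le4r^p,\qquad \frac{2^p}{72p}\le\mathcal V_\infty(h)\le2^p,$$
where $r^{-1}+r^{-\alpha/(\alpha-1)}=1$. For $\alpha=2$ we have $r=(1+\sqrt5)/2$, and for $\alpha=3$ we have $r\approx1.755$.

These bounds also hold with $\kappa$ fixed at 1. For $\mathcal V_\alpha$, multiplying every rate in the model by $\kappa^{p/\alpha}$ removes $\kappa$ without changing cost ratios. For $\mathcal V_\infty$, multiply $c$ by $\kappa^p$. With $\kappa=1$ and $c(\mu)=\mu^\alpha$, the policy of Theorem 3.3 is
$$\mu_n=\min\Big\{\bar u,\ \Big(\frac{n}{r-1}\Big)^{p/\alpha}\Big\}.$$

**Example 4.2 (The factor $D$ has the right order).** Given $D\ge2$, let $h$ be piecewise linear with $h(2^i)=D^i$ for all integers $i$. It is convex and has doubling constant $D$.

Put $\eta=2^{-\lceil\gamma\rceil}$ and $R=h(1+\eta/2)$, so that $R>1$ and $\eta D/2\le R\le D$. At $b=1$, the first two terms of the sum in (2.1) add up to at least $1+\eta$, while $\ell(R)=1+\eta/2$. Thus (2.1) fails for $\delta=\eta/4$, and $\Lambda_{\eta/4}\ge\eta D/2$. Consequently $\mathcal V_\alpha(h)$ is at least $D$ times a positive constant depending only on $\alpha$.

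**Example 4.3 (Threshold holding costs).** The last numerical example in [7] uses $h(x)=(x-20)^+$. Here $D=\infty$, so $\mathcal V_2(h)=\infty$. This conclusion includes the supremum over $\kappa$, which allows the threshold of $20\kappa$ jobs to be large.

## 5 Conclusions

The worst-case value of the phase is finite exactly when the holding cost is doubling. In that case an explicit policy based on the queue length has a bounded guarantee for every arrival process. The factor is at most 2 for linear holding costs and at most 4 for quadratic ones. For holding costs $n^p$ and power service costs, the unavoidable loss grows exponentially in $p$, and such a policy attains the best exponential rate.

Two questions remain open. The first is to close the polynomial gap in Example 4.1. The second concerns restricted phase processes. Our lower bounds use many phases and do not impose stochastic monotonicity. It would be useful to know how much smaller the value of the phase becomes when the number of phases is fixed, or when the monotonicity condition of [7] holds.

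## 6 Appendix

**Proof of Proposition 4.1.** Fix an integer $\kappa\ge1$ and a large $\Theta$. The phase process has a rest phase with no arrivals and mean sojourn time $\Theta$. On leaving rest it draws $J$. It then visits the phases
$$(J,i,m),\qquad 1\le i\le J,\quad 1\le m\le\kappa,$$
in lexicographic order and returns to rest. Phase $(J,i,m)$ has arrival rate $\lambda_i$ and mean sojourn time $t_i$. We call it stage $(i,m)$ of the burst. The chain is finite and irreducible, and its long-run arrival rate is below $\bar u$ for large $\Theta$.

*Phase-blind policies.* Fix a policy and one burst, and condition on the history before that burst. Let $Z$ be the number of arrivals minus the number of departures since the burst began. The queue length is at least $Z^+$. We count only the cost $h(Z^+/\kappa)+c(\mu)$, and only during the burst.

Up to the end of step $i$, the process has the same law given $J=j$ for every $j\ge i$. This remains so if the policy observes the current stage, and hence the current arrival rate. Expectations for stage $(i,m)$ are taken under this common law.

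Let $\bar\nu_{im}$ be the expected number of departures in that stage, divided by $t_i$. Then $\bar\nu_{im}\in[0,\bar u]$. Divide fluid step $i$ into $\kappa$ equal pieces, and set $\nu=\bar\nu_{im}$ on piece $m$. At the end of the stage, $\mathbb EZ/\kappa$ equals the value $x_{im}$ of $x_\nu$ at the end of that piece.

The stage ends at the constant hazard rate $1/t_i$. By the compensation formula and Jensen's inequality, its expected holding cost is
$$t_i\,\mathbb Eh(Z_{\rm end}^+/\kappa)\ge t_ih(x_{im}^+).$$
Its expected service cost is at least $t_ic(\bar\nu_{im})$.

The functions $h(x_\nu(\cdot)^+)$ are Lipschitz, uniformly in $\nu$. Weighting by $\mathbb P(J\ge i)$ and summing therefore shows that the expected counted cost of the burst is at least $\kappa B-C$. The constant $C$ does not depend on $\kappa$, $\Theta$, the policy or the history.

Burst starting times form a delayed renewal process with mean spacing at most $\Theta+\kappa\sum_it_i$. Sum the preceding bound over the bursts that start by time $T$. Each counted cost is at most
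$$(\text{burst duration})\times\big[c(\bar u)+h(\text{number of arrivals in the burst})\big].$$
These bounds are independent, identically distributed and integrable. Hence the expected counted cost falling after $T$ is $o(T)$. The elementary renewal theorem gives
$$g^\circ\ge\frac{(\kappa B-C)^+}{\Theta+\kappa\sum_it_i}. \tag{6.1}$$

*One burst with the phase observed.* Start empty. Whenever jobs are present in phase $(j,i,m)$, serve at rate $\nu_{ij}$. After the burst, serve at rate $\nu_j$ until the system empties. Let $A_\kappa$ be the expected cost when no further burst occurs.

Condition on $J$, and divide both time and queue length by $\kappa$. As $\kappa\to\infty$, the step lengths converge to $t_i$. By the functional law of large numbers and continuity of the reflection map, the queue converges uniformly in probability to the plan's backlog. The clearing time converges as well.

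The cost divided by $\kappa$ is bounded by a fixed polynomial in the scaled duration, number of arrivals and total work of the burst. All moments of these three variables are bounded uniformly in $\kappa$. Uniform integrability therefore gives
$$A_\kappa\le\kappa A+o(\kappa). \tag{6.2}$$

*Repeated bursts.* Keep $\kappa$ fixed, and use the preceding policy whenever a burst finds the system empty. If a burst finds jobs present, or if one is under way at time zero, serve at rate $\bar u$ until the system is empty in the rest phase.

Visits to the empty rest state are regeneration points. They last for a mean time $\Theta$ and are separated by active periods. Thus $g^*$ is at most the expected cost of an active period divided by $\Theta$.

For each burst, define
$$W_k=\text{duration}+\text{number of jobs}+\frac{\text{total work}}{\min_j\nu_j}.$$
These variables are independent and identically distributed, and they have a finite exponential moment. Let $W$ be their sum over an active period. During rest, a nonempty system works at rate at least $\min_j\nu_j$. Hence $W$ is dominated by the busy period of an M/G/1 queue with arrival rate $1/\Theta$ and service times $W_k$. Each moment of $W$ is therefore bounded uniformly for large $\Theta$.

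An active period costs at most $W(c(\bar u)+h(W))$. It contains a second burst with probability at most $\mathbb EW_1/\Theta$. By the Cauchy–Schwarz inequality, its expected cost is at most $A_\kappa+O(\Theta^{-1/2})$. Consequently,
$$\limsup_{\Theta\to\infty}\Theta g^*\le A_\kappa .$$

Together with (6.1), this gives $\mathcal V(h,c)\ge(\kappa B-C)/A_\kappa$. Letting $\kappa\to\infty$ and using (6.2) completes the proof. ∎
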